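# Distribution learning via neural differential equations: sharp regularity bounds for triangular transports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation theory of neural ODEs with minimal energy regularization rests on derivative bounds for the Knothe–Rosenblatt map $T$ between two $C^k$ densities on $[0,1]^d$, and for the velocity field $f$ that realizes $T$ along straight lines. The known bounds are powers of the ratio $\kappa$ between the $C^k$ norms of the densities and their lower bound, with exponents of order $k^{d+1}$ and $k^{d+3}$. We determine the exact exponent for $T$, in every dimension and for every order of derivative. We do the same for $f$ when one density is uniform. The true exponents are additive in smoothness and dimension. For arbitrary pairs of densities,
$$\|T\|_{C^k}\le C_{k,d}\,\kappa^{5k/2+3d/2},\qquad \|f\|_{C^k}\le C_{k,d}\,\kappa^{5k/2+2d},$$
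and none of the four coefficients can be lowered. In particular, the straight-line field can be polynomially larger than both the map and its inverse. As a consequence, we obtain network size bounds that are polynomial in $\kappa$.

## 1 Introduction

A convenient way to represent a probability distribution is to give a map that transports it to a simple one. Neural ODEs (Chen et al., 2018) obtain such a map as the time-one flow $X_f(\cdot,1)$ of
$$\partial_tX=f(X,t),\qquad X(x,0)=x,$$
with $f$ a neural network. To bound the network size needed for a given accuracy, one first exhibits a velocity field that performs the transport, and then estimates its derivatives.

Marzouk, Ren and Zech (2025), cited below as MRZ, carry this out for densities $\pi,\rho$ on $Q=[0,1]^d$ that have $C^k$ norms at most $L_1$ and are bounded below by $L_2$. They take the Knothe–Rosenblatt (KR) map $T$ with $T_\sharp\pi=\rho$, and the field defined by
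$$f\big((1-t)x+tT(x),t\big)=T(x)-x. \tag{1.1}$$
This field has zero acceleration, so it minimizes their regularized objective. With $\kappa=L_1/L_2$, their Theorems 4.11 and 4.12 state that
$$\|T\|_{C^k}\le C_{k,d}\,\kappa^{\beta_dk^{d+1}},\qquad \|f\|_{C^k}\le C_{k,d}\,\kappa^{\beta_dk^{d+3}}. \tag{1.2}$$

The ratio $\kappa$ is large whenever a density has a region of low probability, for instance between two modes. This raises three questions. First, what is the true exponent? Each coordinate of a triangular map can amplify the previous one by a power of $\kappa$, and each derivative picks up the product, so one might expect an exponent of order $kd$. Second, can the velocity field be worse than the map it realizes? Third, does polynomial dependence on $\kappa$ carry over to the size of the network?

### 1.1 Contributions

Put $\nu=1/(k+1)$ and
$$
\begin{aligned}
&a_0=1,\quad a_1=2,\quad a_i=\tfrac52+\tfrac32(i-2)\nu\quad(i\ge2),\\
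&b_0=1,\quad b_i=2+\tfrac32(i-1)\nu\quad(i\ge1),\qquad c_d=\tfrac52+2(d-1)\nu .
\end{aligned}\tag{1.3}
$$
The following results hold for all $d\ge1$, $k\ge2$ and $1\le j\le k$.

- *Exact exponent for the map.* The worst case of $\|T\|_{C^j}$ is $\kappa^{a_{d-1}+(j-1)a_d}$, up to constants depending on $d$ and $k$ (Theorems 4.1 and 5.1). For $j=k=2$ and $d\ge2$ the exponent is $d+5/2$, whereas the proof in MRZ gives $15\cdot2^d-12$. For $d\ge3$ the Lipschitz constant has exponent $\frac52+\frac{3(d-3)}{2(k+1)}$, which stays bounded exactly when $k$ grows at least proportionally to $d$.

- *Exact exponent for the velocity field with a uniform source.* If one density is uniform, the worst case of the space-time norm $\|f\|_{C^j}$ is $\kappa^{b_{d-1}+(j-1)b_d}$ (Theorems 4.1 and 5.1).

- *Optimal growth for general pairs.* We always have $\|f\|_{C^j}\le C_{k,d}\kappa^{jc_d}$. A bound $\|f\|_{C^k}\le C_{k,d}\kappa^{\alpha k+\beta d}$ holds for all $k,d$ if and only if $\alpha\ge5/2$ and $\beta\ge2$. For $T$ the conditions are $\alpha\ge5/2$ and $\beta\ge3/2$ (Corollary 5.3).

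- *Networks of polynomial size.* Wasserstein accuracy $\varepsilon$ is achieved by a network whose size is polynomial in $\kappa$ and $1/\varepsilon$ (Theorem 6.2).

The exponents are additive for the following reason. A coordinate amplifies by a fixed power of $\kappa$ only if the marginal density drops by a power of $\kappa$ at that coordinate. The marginals lie between $L_2$ and $L_1$, and smoothness lets them recover by a factor of at most about $\kappa^\nu$ per coordinate. Hence the amplification factors nearly telescope.

### 1.2 Related work

Bogachev et al. (2005) give the general theory of triangular transports. The KR map inherits analyticity (Zech and Marzouk, 2022) and finite smoothness (Irons et al., 2022; Wang and Marzouk, 2022) from the densities. The field (1.1) also underlies the statistical theory of Marzouk et al. (2024), and appears in the constructions of Geshkovski and Ruiz-Balet (2026). To our knowledge, (1.2) is the best stated dependence on $\kappa$ for these smoothness classes, and no matching examples have been given.

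Lipschitz bounds for Brenier maps (Caffarelli, 2000; Gwozdz, 2026) rely on convexity or semiconvexity assumptions and are of a different kind. Tsimpos et al. (2025) reduce the Lipschitz constant of a velocity field by reparameterizing time. We keep constant speed, as the minimal energy regularization requires.

Our tools are classical. We use interpolation inequalities (Nirenberg, 1959) and the gradient inequality for nonnegative functions of Glaeser (1963). The idea of working on a box where a nonnegative function keeps its size is familiar from Fefferman and Phong (1978). Lemma 6.1 is an instance of the perturbation formula of Alekseev (1961).

## 2 Preliminaries

### 2.1 Notation and definitions

**Constants and norms.** We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$ and $k$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The norm $\|\cdot\|_{C^j}$ is the largest supremum of a partial derivative of order at most $j$. It is equivalent to the norm used in MRZ. We write $\operatorname{med}$ for the median of three numbers.

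**Vectors and boxes.** Let $x_{[i]}=(x_1,\dots,x_i)$. For $y\in[0,1]^n$ and $R\in(0,1]^n$, let
$$B(y,R)=\{y'\in[0,1]^n:|y'_l-y_l|\le R_l\text{ for all }l\}.$$
The $l$-th side of this box has length between $R_l$ and $2R_l$.

**Marginals.** For a positive function $u$ on $Q$, set
$$\hat u_i(x_{[i]})=\int u\,dx_{i+1}\cdots dx_d,\qquad u_i=\frac{\hat u_i}{\hat u_{i-1}},\qquad F_{u,i}(x_{[i]})=\int_0^{x_i}u_i(x_{[i-1]},\sigma)\,d\sigma,$$
with $\hat u_0=\int_Qu$. Multiplying $u$ by a constant changes neither $u_i$ nor $F_{u,i}$.

### 2.2 Problem setup

**Assumption 2.1.** Let $k\ge2$ and $\kappa\ge2$. The probability densities $\pi,\rho$ on $Q$ satisfy $\|\pi\|_{C^k},\|\rho\|_{C^k}\le L_1$ and $\pi,\rho\ge L_2$, where $L_1/L_2\le\kappa$.

The KR map $y=T(x)$ is defined by
$$F_{\pi,i}(x_{[i]})=F_{\rho,i}(y_{[i]}),\qquad i=1,\dots,d. \tag{2.1}$$
Each map $(1-t)\,\mathrm{id}+tT$ is a triangular $C^k$ diffeomorphism of $Q$ that preserves every face. Thus (1.1) defines $f\in C^k(Q\times[0,1])$; see MRZ, Section 4.2. If $v=f(z,t)$, then the points
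$$x=z-tv,\qquad y=z+(1-t)v \tag{2.2}$$
satisfy (2.1). We have $f(\cdot,0)=T-\mathrm{id}$. Exchanging $\pi$ and $\rho$ replaces $T$ by $T^{-1}$ and $f(z,t)$ by $-f(z,1-t)$.

## 3 Regularity of conditional distributions along curves

In this section $\delta=1/\kappa$, and $u$ is a function on $Q$ with $u\ge\delta$ and $\|u\|_{C^k}\le1$. Every $\hat u_i$ satisfies the same two bounds.

We measure the speed of a curve against a box on which the marginal does not grow. The speed is further restricted near the boundary of the cube, where nonnegativity gives less control on gradients. For a coordinate $y_l$, put $\zeta_l=\delta+\min\{y_l,1-y_l\}$.

**Definition 3.1.** Let $s\mapsto y(s)\in[0,1]^n$ be a $C^k$ curve, and let $y=y(0)$ and $m=\hat u_n(y)$. The curve is *$\lambda$-regular* for $u$ if there is $R\in(0,1]^n$ such that, for all $l\le n$ and $2\le j\le k$,
$$R_l^k\lesssim m,\qquad \hat u_n\lesssim m\ \text{ on }B(y,R), \tag{3.1}$$
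$$|y_l'(0)|\lesssim\lambda\sqrt{R_l\min\{R_l,\zeta_l\}},\qquad |y_l^{(j)}(0)|\lesssim\lambda^jR_l. \tag{3.2}$$
The empty curve ($n=0$) is $0$-regular.

The next lemma adds one coordinate. Its constants depend on those in (3.1) and (3.2). This is harmless, since we iterate it only $d$ times.

**Lemma 3.2.** *Let $y_{[i-1]}(s)$ be $\lambda$-regular for $u$, and let $y_i\in(0,1)$. Put $m=\hat u_{i-1}(y_{[i-1]})$, $m_+=\hat u_i(y_{[i]})$, and*
$$w=m^\nu,\qquad G=\max\Big\{1,\frac{w^k}{m_+}\Big\},\qquad r=\operatorname{med}\Big\{\frac wG,\ \zeta_i,\ \frac w{\sqrt G}\Big\},\qquad r^*=\sqrt{r\min\{r,\zeta_i\}}.$$
*Let $\Phi(s,\sigma)=F_{u,i}(y_{[i-1]}(s),\sigma)$ and $\mu=\min\{\Phi(0,y_i),1-\Phi(0,y_i)\}$, and write $u_i=m_+/m$. Then the following hold.*

1. *$G\asymp w^k/m_+$, $\;u_i\asymp1/(wG)$, and $\;w\sqrt{\mu/G}+\sqrt{\delta m_+}\lesssim r^*\le r$.*
2. *At $(0,y_i)$, the derivatives of order at most $k$ satisfy*
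$$|\partial_s\Phi|\lesssim\lambda\sqrt\mu,\qquad|\partial_s^j\Phi|\lesssim\lambda^j,\qquad|\partial_s^j\partial_\sigma^n\Phi|\lesssim u_i\,(\sqrt G\lambda)^j\,r^{1-n}\quad(j\ge0,\ n\ge1).$$
3. *Let $\Lambda\gtrsim\sqrt G\lambda$. If a curve $y_i(s)$ through $y_i$ satisfies $|y_i'(0)|\lesssim\Lambda r^*$ and $|y_i^{(j)}(0)|\lesssim\Lambda^jr$ for $2\le j\le k$, then $y_{[i]}(s)$ is $\Lambda$-regular.*

*Proof.* We first construct a box for $\hat u_i$, and then derive the three statements from it.

**Step 1.** Take $R_1,\dots,R_{i-1}$ from Definition 3.1, put $R_i=w$, and let $B=B(y_{[i]},R)$. For $y'$ in the box of (3.1), the function $\hat u_i(y',\cdot)$ has integral $\lesssim m=w^{k+1}$. Lemma A.1(b) therefore gives $\hat u_i\lesssim w^k$ on $B$. In particular $G\asymp w^k/m_+$ and $u_i\asymp1/(wG)$. Since $R_l^k\lesssim w^k$, Lemma A.1(a) gives
$$|\partial^\alpha\hat u_i|\lesssim w^kR^{-\alpha}\quad\text{on }B. \tag{3.3}$$

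Set $\tilde R_l=\operatorname{med}\{R_l/G,\zeta_l,R_l/\sqrt G\}$ for $l\le i$, so that $\tilde R_i=r$. Let $\tilde B=B(y_{[i]},\tilde R)$. We claim that
$$\tilde R_l^k\lesssim m_+,\qquad\hat u_i\lesssim m_+\ \text{ on }\tilde B. \tag{3.4}$$
The first bound follows from $\tilde R_l^k\lesssim w^kG^{-k/2}$ and $k\ge2$.

For the second, move from $y_{[i]}$ to a point of $\tilde B$ one coordinate at a time. If $\tilde R_l=R_l/G$, then by (3.3) the $l$-th move changes $\hat u_i$ by $O(w^k/G)=O(m_+)$. Otherwise $\tilde R_l\le\min\{\zeta_l,R_l/\sqrt G\}$. We split the move into a part of length at most $\min\{y_l,1-y_l\}$, followed by a part of length at most $\delta$. By Lemma A.1(c) and (3.3), the first part at most doubles the value and adds $O(w^k/G)$. The second part adds at most $\delta\le m_+$. This proves (3.4), and Lemma A.1(a) now gives
$$|\partial^\alpha\hat u_i|\lesssim m_+\tilde R^{-\alpha}\quad\text{on }\tilde B. \tag{3.5}$$

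**Step 2.** For $l<i$, the bounds (3.2) remain true with $(\tilde R_l,\sqrt G\lambda)$ in place of $(R_l,\lambda)$. For $j\ge2$ this follows from $R_l\le G\tilde R_l$. For $j=1$ we need
$$R_l\min\{R_l,\zeta_l\}\le G\,\tilde R_l\min\{\tilde R_l,\zeta_l\}.$$
If $\zeta_l\le\tilde R_l$, this again follows from $R_l\le G\tilde R_l$. Otherwise $\tilde R_l=R_l/\sqrt G$, and the right side equals $R_l^2$. Together with (3.4), this proves statement 3.

**Step 3.** We have $r\ge w/G\asymp m_+w^{1-k}\ge m_+\ge\delta$, so $r^*\gtrsim\sqrt{\delta m_+}$.

If $\zeta_i\ge w/\sqrt G$, then $r^*=w/\sqrt G\ge w\sqrt{\mu/G}$. Otherwise $r\ge\zeta_i$, so $\tilde B$ contains the segment from $y_i$ to the nearer endpoint of $[0,1]$. By (3.4), $\mu\lesssim\zeta_iu_i\asymp\zeta_i/(wG)$. Hence $w^2\mu/G\lesssim\zeta_iw/G\le(r^*)^2$. This completes statement 1.

**Step 4.** Let $H=\int_0^{y_i}\hat u_i(\cdot,\sigma)\,d\sigma$, so that $\Phi(s,y_i)=(H/\hat u_{i-1})(y_{[i-1]}(s))$. On the box of (3.1) we have $0\le H\le\hat u_{i-1}\lesssim m$. By Lemma A.1(a), on that box,
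$$|\partial^\alpha H|+|\partial^\alpha\hat u_{i-1}|\lesssim mR^{-\alpha}. \tag{3.6}$$
The chain rule and (3.2) give $|\partial_s^j\Phi|\lesssim\lambda^j$. Since $\partial_\sigma\Phi=\hat u_i/\hat u_{i-1}$, the mixed bounds follow in the same way from (3.5), (3.6) and Step 2.

It remains to gain the factor $\sqrt\mu$. We may assume $H=\mu m$ at $y_{[i-1]}$, replacing $H$ by $\hat u_{i-1}-H$ if necessary. Put $\eta=\min\{R_l,\zeta_l\}$. We claim that at $y_{[i-1]}$,
$$|\partial_lH|^2\lesssim\frac{mH}{R_l\eta}. \tag{3.7}$$
Since $|\partial_lH|\lesssim m/R_l$, it suffices to prove either $|\partial_lH|\lesssim H/\eta$ or $|\partial_lH|\lesssim\sqrt{mH}/R_l$.

If $\delta\ge\zeta_l/2$, the first alternative follows by integrating $|\partial_lu|\le u/\delta$. Otherwise $y_l$ is at distance at least $\eta/2$ from the boundary. We apply Lemma A.1(c) with $h=\min\{\eta/2,R_l\sqrt{H/m}\}$ and obtain
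$$|\partial_lH|\lesssim H/h+hm/R_l^2\lesssim H/h,$$
which is one of the two alternatives.

Finally, (3.7), (3.6) and (3.2) give $|\partial_s\Phi|\lesssim\lambda\sqrt\mu+\lambda\mu\lesssim\lambda\sqrt\mu$. ∎

## 4 Regularity of the transport map and the velocity field

We differentiate the implicit equations (2.1) and (2.2) directly, one coordinate at a time. This avoids the losses that come from composing and inverting maps in $C^k$ norms.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $1\le j\le k$. Then*
$$\|T\|_{C^j(Q)}\lesssim\kappa^{a_{d-1}+(j-1)a_d},\qquad\|f\|_{C^j(Q\times[0,1])}\lesssim\kappa^{jc_d}.$$
*If $\pi$ or $\rho$ is uniform, then $\|f\|_{C^j(Q\times[0,1])}\lesssim\kappa^{b_{d-1}+(j-1)b_d}$.*

*Proof.* Divide both densities by $L_1$, keeping their names. They now satisfy the hypotheses of Section 3 and have equal total mass.

Let $(z(s),t(s))$ be a line of unit speed with $z(0)$ in the interior of $Q$. Put $v(s)=f(z(s),t(s))$, and define $x(s),y(s)$ by (2.2). By polarization and continuity, it suffices to bound $v^{(j)}(0)$. Using the symmetry between $\pi$ and $\rho$, we need to consider three cases:

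- (I) $t(s)\equiv0$, which gives the bound for $T$;
- (II) $\pi$ is uniform and $0<t(0)<1$;
- (III) $\pi,\rho$ are arbitrary and $0<t(0)\le1/2$.

Quantities without an argument are evaluated at $s=0$. Define $p_i,q_i\in[0,1]$ by $\hat\pi_i(x_{[i]})=\kappa^{-p_i}$ and $\hat\rho_i(y_{[i]})=\kappa^{-q_i}$. The conditional densities are then $\pi_i=\kappa^{p_{i-1}-p_i}$ and $\rho_i=\kappa^{q_{i-1}-q_i}$. Lemma A.1(b) gives
$$\pi_i,\ \rho_i\lesssim\kappa^\nu. \tag{4.1}$$

Set $\lambda_0=0$, and define $\lambda_i$ for $i\ge1$ as follows.

| Case | $\log_\kappa\lambda_i$ | Upper bound |
|---|---|---|
| I | $1+q_1$ if $i=1$; $\ 1+\frac32q_i+\frac32(i-2)\nu$ if $i\ge2$ | $a_i$ |
| II | $\frac12+\frac32q_i+\frac32(i-1)\nu$ | $b_i$ |
| III | $\frac12+\frac12p_i+\frac32q_i+2(i-1)\nu$ | $c_d$ |

We show by induction that $y_{[i]}(s)$ is $\lambda_i$-regular for $\rho$ and, in case III, that $x_{[i]}(s)$ is $\lambda_i$-regular for $\pi$. The bound for $v_i$ is obtained along the way.

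Assume the claim for $i-1$, and write $\lambda=\lambda_{i-1}$ and $\Lambda=\lambda_i$. Lemma 3.2 applies to $\rho$, and in case III also to $\pi$. We distinguish its quantities by subscripts. By (2.1), the number $\mu$ is the same for both densities.

**Step 1.** We check that in all cases
$$\Lambda\gtrsim G_\rho^{3/2}\lambda,\qquad\Lambda\gtrsim(1+\pi_i/\rho_i)\,\kappa^{(1+q_i)/2}, \tag{4.2}$$
and that in case III also
$$\Lambda\gtrsim G_\pi^{1/2}\lambda\,\max\Big\{1,\frac1{w_\pi\rho_i}\Big\},\qquad\Lambda\ge\kappa^{(1+p_i)/2}. \tag{4.3}$$

The bounds involving $\lambda$ are trivial for $i=1$. For $i\ge2$, we use $w_\rho=\kappa^{-\nu q_{i-1}}$ and $G_\rho\asymp\kappa^{q_i-q_{i-1}+\nu q_{i-1}}$, and the corresponding formulas for $\pi$.

In case II, and in case I with $i\ge3$, we have $\Lambda/\lambda=\kappa^{\frac32(q_i-q_{i-1}+\nu)}\gtrsim G_\rho^{3/2}$. In case I with $i=2$, we have $\Lambda/\lambda=\kappa^{\frac32q_2-q_1}\gtrsim G_\rho^{3/2}$, because $\frac32(1-\nu)\ge1$. In case III,
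$$\Lambda/\lambda\asymp G_\pi^{1/2}G_\rho^{3/2}\,\kappa^{\nu(2-\frac12p_{i-1}-\frac32q_{i-1})}.$$
The last factor is at least $1$, and also at least $\kappa^{\nu(p_{i-1}-q_{i-1})}=w_\rho/w_\pi$. Since $1/\rho_i\asymp w_\rho G_\rho$, the first bounds in (4.2) and (4.3) follow.

For the second bounds, note that $\pi_i/\rho_i\le\kappa^{q_i}$ in case II. The same holds for $i=1$, because the masses are equal. In the remaining situations, (4.1) gives $\pi_i/\rho_i\lesssim\kappa^{q_i+\nu}$. The claims now follow from the table and $\nu\le1/3$.

**Step 2.** Put
$$\omega_1=\frac{\lambda\sqrt\mu+\pi_i+\rho_i}\Lambda,\qquad\omega=\omega_1+\frac{\lambda^2}{\Lambda^2},\qquad S=t\pi_i+(1-t)\rho_i,\qquad V=\frac\omega S.$$
By (4.2) and Lemma 3.2(1),
$$\frac{\lambda\sqrt\mu}{\Lambda\rho_i}\lesssim w_\rho\sqrt{\frac\mu{G_\rho}}\lesssim r_\rho^*,\qquad\frac{1+\pi_i/\rho_i}\Lambda\lesssim r_\rho^*,\qquad\frac{\lambda^2}{\Lambda^2\rho_i}\lesssim\frac{w_\rho}{G_\rho}\le r_\rho.$$
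Since $(1-t)/S\le1/\rho_i$, we obtain
$$\frac1\Lambda+\frac{(1-t)\omega_1}S\lesssim r_\rho^*,\qquad\frac1\Lambda+(1-t)V\lesssim r_\rho. \tag{4.4}$$
We also obtain $\omega\lesssim\rho_ir_\rho\lesssim\min\{1,\rho_i\}$. In every case $S\gtrsim\min\{1,\rho_i\}$, so $V\lesssim1$.

In case III we have $t/S\le\min\{1/\pi_i,1/\rho_i\}$. Moreover, (4.3) gives
$$\frac{\lambda\sqrt\mu}{\Lambda\rho_i}\lesssim w_\pi\sqrt{\frac\mu{G_\pi}}\lesssim r_\pi^*,\qquad\frac1\Lambda\lesssim r_\pi^*,\qquad\frac{\lambda^2}{\Lambda^2\rho_i}\lesssim\frac{w_\pi}{G_\pi}\le r_\pi.$$
Hence, in case III,
$$\frac1\Lambda+\frac{t\omega_1}S\lesssim r_\pi^*,\qquad\frac1\Lambda+tV\lesssim r_\pi. \tag{4.5}$$

**Step 3.** We rescale the $i$-th equation of (2.1). Define
$$
\begin{aligned}
X(s,\xi)&=z_i(s/\Lambda)-t(s/\Lambda)\,\big(v_i(0)+V\xi\big),\\
Y(s,\xi)&=z_i(s/\Lambda)+\big(1-t(s/\Lambda)\big)\big(v_i(0)+V\xi\big),\\
E(s,\xi)&=F_{\rho,i}\big(y_{[i-1]}(s/\Lambda),Y\big)-F_{\pi,i}\big(x_{[i-1]}(s/\Lambda),X\big).
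\end{aligned}
$$
At the origin, $\partial_\xi E=VS=\omega$. We claim that, at the origin, $|\partial_sE|\lesssim\omega_1$ and every derivative of $E$ of order $1,\dots,k$ is $O(\omega)$.

Consider the first term of $E$. We have $|\partial_sY|\lesssim1/\Lambda$. Since $V\lesssim1$, every derivative of $Y$ of positive order is $O(\Delta)$, where $\Delta=1/\Lambda+(1-t)V\lesssim r_\rho$. The chain rule produces two kinds of terms, which we bound by Lemma 3.2(2).

- Terms $\Lambda^{-j}\partial_s^j\Phi_\rho$. These are $O(\lambda\sqrt\mu/\Lambda)$ for $j=1$ and $O(\lambda^2/\Lambda^2)$ for $j\ge2$.
- Terms $\Lambda^{-j}\partial_s^j\partial_\sigma^n\Phi_\rho$ multiplied by $n\ge1$ derivatives of $Y$. These are $\lesssim\rho_ir_\rho^{1-n}\Delta^n\lesssim\rho_i\Delta\lesssim\omega$.

The first derivative in $s$ is $O((\lambda\sqrt\mu+\rho_i)/\Lambda)=O(\omega_1)$.

In case III the second term of $E$ is treated identically, using (4.5). In case II it equals $X$, and the claim follows from $\pi_i=1$.

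In case I the second term equals $F_{\pi,i}(z_{[i]}(s/\Lambda))$. The inequality $|\partial^\alpha\pi|\le\kappa\pi$, integrated and combined with the quotient rule, gives
$$|\partial^\alpha F_{\pi,i}|\lesssim\mu\kappa^{|\alpha|}\quad(\alpha\ne0,\ \alpha_i=0),\qquad|\partial^\alpha\partial_iF_{\pi,i}|\lesssim\pi_i\kappa^{|\alpha|}.$$
Derivatives of the first kind occur only for $i\ge2$, and then $\lambda\ge\kappa$. We also have $\Lambda\ge\kappa$. So the $j$-th derivative in $s$ is $\lesssim\mu(\lambda/\Lambda)^j+\pi_i/\Lambda$, and the claim follows.

**Step 4.** The function $\xi(s)=(v_i(s/\Lambda)-v_i(0))/V$ solves $E(s,\xi(s))=0$. Differentiating this identity repeatedly at $0$ gives $|\xi'(0)|\lesssim\omega_1/\omega$ and $|\xi^{(j)}(0)|\lesssim1$ for $j\le k$.

Since $y_i(s)=Y(\Lambda s,\xi(\Lambda s))$, the bounds (4.4) yield $|y_i'(0)|\lesssim\Lambda r_\rho^*$ and $|y_i^{(j)}(0)|\lesssim\Lambda^jr_\rho$. In case III, (4.5) gives the corresponding bounds for $x_i$. Lemma 3.2(3) now closes the induction.

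We have also shown that
$$|v_i^{(j)}(0)|\lesssim V\Lambda^j\lesssim\frac{\lambda+\pi_i+\rho_i}S\,\Lambda^{j-1}. \tag{4.6}$$
In case III, the first inequality and $V\lesssim1$ give the bound $\kappa^{jc_d}$.

In cases I and II, the fraction in (4.6) is $O(\kappa)$ when $i=1$. When $i\ge2$, by (4.1) it is at most a constant times
$$\lambda_{i-1}\max\{1,1/\rho_i\}\le\lambda_{i-1}\kappa^{1-q_{i-1}}.$$
The right side is nondecreasing in $q_{i-1}$. At $q_{i-1}=1$ it equals $\kappa^{a_{i-1}}$ in case I and $\kappa^{b_{i-1}}$ in case II. Since $a_i$ and $b_i$ increase with $i$, the theorem follows. ∎

## 5 Lower bounds

Throughout this section $\delta>0$ is small, and $\chi$ is a fixed smooth even function that is supported in $(-\frac12,\frac12)$ and equals $1$ near $0$. We translate the cube where convenient. Each example satisfies Assumption 2.1 with $\kappa=C/\delta$, so all large values of $\kappa$ are covered.

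### 5.1 Matching examples

Let $w=\delta^\nu$, $r=w^{3/2}$ and $\varphi(\tau)=\chi(\tau/w)\,\tau/r$. Then
$$\|\delta\varphi^2\|_{C^k}+\|\delta\varphi\|_{C^k}\lesssim1,\qquad\int\varphi^2\ \text{ does not depend on }\delta. \tag{5.1}$$
Thus the term $\delta(\varphi(y_i)+y_{i+1})^2$ adds only $O(\delta)$ to the earlier marginals. It nevertheless makes the conditional median of $y_{i+1}$ move about $1/r$ times faster than $y_i$. We chain such terms together.

**Theorem 5.1.** *Let $k\ge2$ and let $\kappa$ be sufficiently large in terms of $d$ and $k$. There is a pair satisfying Assumption 2.1 with*
$$\|T\|_{C^j}\gtrsim\kappa^{a_{d-1}+(j-1)a_d}\qquad(1\le j\le k),$$
*and there is a pair with one uniform density and*
$$\|f\|_{C^j}\gtrsim\kappa^{b_{d-1}+(j-1)b_d}\qquad(1\le j\le k).$$
*In both examples, $L_1$ depends only on $d$ and $k$.*

*Proof.* We will find scales $\ell$ and $r_d$ such that, for each $\sigma>0$,
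$$r_d^{-1}\,T_d(\ell\sigma,0,\dots,0)\to\Psi(\sigma)\qquad\text{as }\delta\to0, \tag{5.2}$$
where $\Psi$ is smooth and not a polynomial. Then some $j$-th finite difference of $\Psi$ is nonzero, and the mean value theorem gives
$$\sup|\partial_1^jT_d|\gtrsim r_d\,\ell^{-j}. \tag{5.3}$$
The right side will tend to infinity, so the same bound holds for $f(\cdot,0)=T-\mathrm{id}$.

For $d=1$, take $\pi=1$ and $\rho\propto\delta+y_1$. Then (5.2) holds with $\ell=\delta^2$, $r_1=\delta$ and $\Psi(\sigma)=\sqrt{1+\sigma}-1$. This gives the exponent $2j-1$ in both statements. From now on, let $d\ge2$.

**Step 1.** On $[0,1]\times[-\frac12,\frac12]^{d-1}$, put
$$P(y)=1+\sum_{i=2}^{d-1}\big(\varphi_i(y_i)+y_{i+1}\big)^2+\varphi_d(y_d)^2,$$
where $\varphi_i=\varphi$ and $r_i=r$ for $i\ge3$. In both examples $\rho=\delta U/Z$, with $Z$ the normalizing constant.

- (A) Take $r_2=\sqrt\delta$, $\varphi_2(\tau)=\tau/r_2$, $U=P$, and $\pi\propto\delta+x_1(1-x_2)$.
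- (B) Take $r_2=r$, $\varphi_2=\varphi$, $U=P+y_1(1+y_2)/\delta$, and $\pi=1$.

We have $Z\to1/12$ in (A) and $Z\to1/2$ in (B). By (5.1), we can take $L_1\asymp1$ and $L_2\asymp\delta$. For $i\ge2$, integrating out the later variables gives
$$\hat P_i=K_i+\sum_{l=2}^{i-1}\big(\varphi_l(y_l)+y_{l+1}\big)^2+\varphi_i(y_i)^2, \tag{5.4}$$
where $K_i\ge1$ does not depend on $\delta$.

**Step 2.** Let $\ell=\delta^2r_2\cdots r_d$ and $y=T(\ell\sigma,0,\dots,0)$. For $i\ge2$, we write (2.1) in the form
$$\int_0^{y_i}\hat U_i(y_{[i-1]},\tau)\,d\tau=\frac{\epsilon_i}8. \tag{5.5}$$

For $i\ge3$ we have $F_{\pi,i}=\frac12$, so $y_i$ is a conditional median. By (5.4), the part of $\hat U_i$ that is odd in $\tau$ is $2\varphi_{i-1}(y_{i-1})\tau$. Hence $\epsilon_i=2\varphi_{i-1}(y_{i-1})$.

For $i=2$ in (A), the function $\hat U_2$ is even in $\tau$, and $F_{\pi,2}(x_1,0)=\frac12+\frac{x_1}{8(\delta+x_1)}$. Hence $\epsilon_2=Zx_1/(\delta(\delta+x_1))$, where $x_1=\ell\sigma$.

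For $i=2$ in (B), the median argument gives $\epsilon_2=y_1/\delta$. Here $y_1$ solves $K_1\delta y_1+y_1^2/2=Z\ell\sigma$, and $K_1=\int P$ does not depend on $\delta$.

Since $\ell=o(\delta^2)$, in both examples $\epsilon_2\sim C_2\sigma r_2\cdots r_d$ with a constant $C_2>0$.

**Step 3.** Suppose that $\epsilon_l\sim C_l\sigma r_l\cdots r_d$ with $C_l>0$ for $2\le l\le i$. Since $\hat U_l\ge1$, we have $0\le y_l\le\epsilon_l/8=O(r_l)$. For small $\delta$ the cutoff is therefore inactive on $[0,y_i]$. By (5.4), uniformly on that interval,
$$\hat U_i(y_{[i-1]},\tau)=K_i+(\tau/r_i)^2+o(1).$$
Thus (5.5) becomes
$$K_iy_i+\frac{y_i^3}{3r_i^2}=(1+o(1))\frac{\epsilon_i}8.$$

If $i<d$, then $y_i=o(r_i)$, so $y_i\sim\epsilon_i/(8K_i)$. Hence $\epsilon_{i+1}=2y_i/r_i$ has the assumed form. If $i=d$, we obtain (5.2) with
$$K_d\Psi+\Psi^3/3=C_d\sigma/8.$$
This $\Psi$ is unbounded and sublinear, so it is not a polynomial.

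In (A) we have $\ell=\delta^{a_d}$ and $\ell/r_d=\delta^{a_{d-1}}$. In (B) we have $\ell=\delta^{b_d}$ and $\ell/r_d=\delta^{b_{d-1}}$. The theorem follows from (5.3). ∎

### 5.2 Additional growth at intermediate times

For $0<t<1$, a change in $v_i$ moves both $x_i$ and $y_i$ in (2.2). The two densities can therefore take turns amplifying a perturbation.

**Theorem 5.2.** *Let $k\ge2$ and $2\le N<d$, and put*
$$\gamma_N=\frac{3(N-1)}{2(k+1)}+\frac N{2(k+N)}.$$
*For all sufficiently large $\kappa$ there is a pair satisfying Assumption 2.1 with*
$$\|f\|_{C^j}\gtrsim\kappa^{j\lfloor(d-1)/N\rfloor\gamma_N}\qquad(1\le j\le k).$$

*Proof.* We may assume that $N$ divides $d-1$, by making the densities independent of the remaining variables. We work on $[-\frac12,\frac12]^d$.

**Step 1.** For $n\in\{1,N\}$, let $w_n=\delta^{1/(k+n)}$ and
$$\Gamma_n(\xi_1,\dots,\xi_n)=w_n^{-n/2-1}\,\xi_n\prod_{l=1}^n\chi(\xi_l/w_n),$$
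$$P^{(n)}(x)=1+\sum_{b=1}^{(d-1)/n}\Big(\Gamma_n(x_{bn-n+1},\dots,x_{bn})+x_{bn+1}\Big)^2.$$
Then $P^{(n)}\ge1$, $\int P^{(n)}\asymp1$ and $\|P^{(n)}\|_{C^k}\lesssim w_n^{-n-k}=1/\delta$. Take $\pi\propto P^{(N)}$ and $\rho\propto P^{(1)}$.

**Step 2.** Let $F_i$ be the conditional distribution functions of $P^{(n)}$. The marginal $\hat P_i^{(n)}$ is even in $x_i$ unless $i=bn+1$ with $b\ge1$. In that case its odd part is $2\Gamma_nx_i$, with $\Gamma_n$ evaluated on the $b$-th block. Hence
$$F_i(x_{[i-1]},0)=\frac12-\frac{\Gamma_n}{4\hat P^{(n)}_{i-1}}\quad\text{if }i=bn+1,\ b\ge1,$$
and $F_i(x_{[i-1]},0)=\frac12$ otherwise. In particular $T(0)=0$ and $f(0,t)=0$.

For $i<d$ we have $\hat P_i^{(n)}(0)\asymp w_n^{-e}$, where $e\in\{0,\dots,n-1\}$ is the remainder of $i$ modulo $n$. We also have $\hat P_d^{(n)}(0)=1$. So the Jacobian $A^{(n)}$ of $(F_1,\dots,F_d)$ at $0$ is lower bidiagonal, with positive diagonal, and
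$$A^{(1)}_{ii}\asymp1,\qquad-A^{(1)}_{i,i-1}\asymp w_1^{-3/2},$$
$$A^{(N)}_{ii}\lesssim w_N^{-1},\qquad A^{(N)}_{11}\asymp w_N^{-1},\qquad-A^{(N)}_{bN+1,bN}\asymp w_N^{-N/2-1}.$$
The other subdiagonal entries of $A^{(N)}$ vanish.

**Step 3.** Differentiating (2.1) and (2.2) in $z$ at $z=0$ gives
$$M\,\nabla_zf(0,t)=A^{(N)}-A^{(1)},\qquad M=tA^{(N)}+(1-t)A^{(1)}.$$
Choose $t=w_N$. Then $M_{ii}\asymp1$, and every subdiagonal entry satisfies $-M_{i,i-1}\gtrsim w_1^{-3/2}$. In addition, $-M_{bN+1,bN}\gtrsim w_N^{-N/2}$.

For small $\delta$, the first column of $A^{(N)}-A^{(1)}$ is nonnegative and its first entry is at least $1$. Forward substitution involves only nonnegative terms, and gives
$$\partial_{z_1}f_d(0,t)\gtrsim\Big(w_1^{-3(N-1)/2}\,w_N^{-N/2}\Big)^{(d-1)/N}=\delta^{-\gamma_N(d-1)/N}.$$
This is the case $j=1$. The other cases follow from $|f_d|\le1$ and the interpolation inequality $\|\psi'\|_\infty\lesssim\|\psi\|_\infty^{1-1/j}\|\psi\|_{C^j}^{1/j}$ on a unit interval. ∎

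**Corollary 5.3.** *Consider bounds that are required to hold for all $d\ge1$, all $k\ge2$ and all pairs satisfying Assumption 2.1.*

1. *The bound $\|T\|_{C^k}\le C_{k,d}\,\kappa^{\alpha k+\beta d}$ holds if and only if $\alpha\ge5/2$ and $\beta\ge3/2$.*
2. *The bound $\|f\|_{C^k}\le C_{k,d}\,\kappa^{\alpha k+\beta d}$ holds if and only if $\alpha\ge5/2$ and $\beta\ge2$.*

*Moreover, for each $k\ge3$ and all sufficiently large $d$, the norm $\|f\|_{C^k}$ can exceed $\|T\|_{C^k}+\|T^{-1}\|_{C^k}$ by a factor that is a positive power of $\kappa$.*

*Proof.* Sufficiency follows from Theorem 4.1.

For $d=2$, Theorem 5.1 gives the exponent $(5k-1)/2$ for $T$, and hence also for $f$. Letting $k\to\infty$ forces $\alpha\ge5/2$. Letting $d\to\infty$ in Theorem 5.1 forces $\beta\ge\frac32k\nu$ for $T$, and this tends to $3/2$ as $k\to\infty$. Likewise, Theorem 5.2 forces $\beta\ge k\gamma_N/N$ for $f$. This tends to $2$ when first $k\to\infty$ and then $N\to\infty$.

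For the last statement, fix $N>3k/(k-2)$, so that $\gamma_N/N>\frac32\nu$. For large $d$, the exponent in Theorem 5.2 then exceeds the one in Theorem 4.1, which bounds both $T$ and $T^{-1}$. ∎

## 6 Neural network approximation

Theorem 5.1 of MRZ converts an error in the velocity field into an error in the flow, at the cost of a factor $e^L$, where $L=\sup\|\nabla_zf\|$. By Section 5, $L$ can be a power of $\kappa$. For straight-line fields, the exponential factor can be avoided.

**Lemma 6.1.** *Let $g$ be a locally Lipschitz field whose trajectories starting in $Q$ remain in $Q$. Then, for every $x\in Q$,*
$$|X_g(x,1)-T(x)|\le(1+L)\sup_{Q\times[0,1]}|g-f|.$$

*Proof.* Differentiating (1.1) in $t$ gives $\partial_tf+(\nabla_zf)f=0$. Put $\psi(t)=X_g(x,t)+(1-t)f(X_g(x,t),t)$. Then $\psi(0)=T(x)$, $\psi(1)=X_g(x,1)$, and
$$\psi'=\big(I+(1-t)\nabla_zf\big)(g-f).$$
Integration over $[0,1]$ gives the claim. ∎

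We use the following consequence of Marzouk et al. (2024, Theorem 16). For $\psi\in C^k([0,1]^{d+1})$ and $n\ge1$, there is a network with activation $\max\{0,\cdot\}^2$ (a ReLU² network) of depth $O(1)$, with width and number of nonzero weights $O(n)$, whose uniform error is $O(n^{-k/(d+1)}\|\psi\|_{C^k})$. The constants depend only on $d$ and $k$.

**Theorem 6.2.** *Let Assumption 2.1 hold and let $\varepsilon\in(0,1]$. There is a ReLU² network $g$ of depth at most $C_{k,d}$, with width and number of nonzero weights at most*
$$C_{k,d}\Big(\kappa^{\frac52k+2d+\frac12}\big/\varepsilon\Big)^{(d+1)/k},$$
*such that $W_p(X_g(\cdot,1)_\sharp\pi,\rho)\le\varepsilon$ for all $p\in[1,\infty]$.*

*Proof.* Put $\eta=\varepsilon/(3\sqrt d\,(1+L))$. Choose a network $\tilde g$ that approximates each component of $f$ to within $\eta$. By Theorem 4.1, $L\lesssim\kappa^{c_d}$ and $\|f\|_{C^k}\lesssim\kappa^{kc_d}$. Since $(k+1)c_d=\frac52k+2d+\frac12$, the stated size suffices.

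Set $g_i=\tilde g_i+2\eta(1-2z_i)$. This adds $O(1)$ weights, because ReLU² networks represent the identity exactly. Since $f_i$ vanishes on the faces $z_i\in\{0,1\}$, the field $g$ points strictly inward there, and its trajectories remain in $Q$. Lemma 6.1 gives $|X_g(x,1)-T(x)|\le\varepsilon$ on $Q$. The coupling $(X_g(\cdot,1),T)_\sharp\pi$ proves the claim. ∎

The power of $\varepsilon$ is the one in Proposition 6.3 of MRZ. The new feature is the polynomial dependence on $\kappa$.

## 7 Discussion and future work

Theorems 4.1 and 5.1 settle how far the first bound in (1.2) can be improved. They also settle the second bound when one density is uniform.

For two arbitrary densities, we have found the optimal coefficients of $k$ and $d$ for the velocity field, but not its exact exponent at each fixed $(d,k)$. That exponent lies between $a_{d-1}+(k-1)a_d$ and $kc_d$. By Theorem 5.2, it is strictly above the lower value when $k\ge3$ and $d$ is large.

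We have not tracked the constants $C_{k,d}$. Our lower bounds concern the KR map in a fixed coordinate order. They do not imply lower bounds for other minimizers of the regularized objective, or for network size.

## Appendix A Auxiliary results

**Lemma A.1.**

*(a) Let $n\le d$, $\|\psi\|_{C^k([0,1]^n)}\le1$ and $B=B(y,R)$. Then $R^\alpha|\partial^\alpha\psi|\lesssim\sup_B|\psi|+\max_lR_l^k$ on $B$, for all $|\alpha|\le k$.*

*(b) If $\|\psi\|_{C^k([0,1])}\le1$ and $0<w\le1$, then $\sup|\psi|\lesssim w^{-1}\int_0^1|\psi|+w^k$.*

*(c) If $\psi\ge0$ and $|\psi''|\le K$ on $[y-h,y+h]$, then*
$$\psi(y\pm h)\le2\psi(y)+Kh^2,\qquad|\psi'(y)|\le\psi(y)/h+Kh.$$

*Proof.* Taylor's theorem and the equivalence of norms on polynomials of degree less than $k$ give, on the unit cube,
$$\|\psi\|_{C^k}\lesssim\|\psi\|_{L^1}+\max_{|\alpha|=k}\|\partial^\alpha\psi\|_\infty.$$
For (a), apply this after mapping $B$ affinely onto the unit cube. For (b), do the same on each subinterval of length $w$. Part (c) follows from $|\psi(y\pm h)-\psi(y)\mp h\psi'(y)|\le Kh^2/2$ and $\psi\ge0$. ∎

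## References

V. M. Alekseev. An estimate for the perturbations of the solutions of ordinary differential equations. *Vestnik Moskov. Univ. Ser. I Mat. Meh.*, 2:28–36, 1961.

V. I. Bogachev, A. V. Kolesnikov and K. V. Medvedev. Triangular transformations of measures. *Sbornik: Mathematics*, 196:309–335, 2005.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences*, 75:4673–4674, 1978.

B. Geshkovski and D. Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606, 2026.

G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13:203–210, 1963.

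M. Gwozdz. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906, 2026.

N. J. Irons, M. Scetbon, S. Pal and Z. Harchaoui. Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. *AISTATS*, 2022.

Y. Marzouk, Z. Ren, S. Wang and J. Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. *Journal of Machine Learning Research*, 25:1–61, 2024.

Y. Marzouk, Z. Ren and J. Zech. Distribution learning via neural differential equations: minimal energy regularization and approximation theory. arXiv:2502.03795, 2025.

L. Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13:115–162, 1959.

P. Tsimpos, Z. Ren, J. Zech and Y. Marzouk. Optimal scheduling of dynamic transport. *COLT*, 2025.

S. Wang and Y. Marzouk. On minimax density estimation via measure transport. arXiv:2207.10231, 2022.

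J. Zech and Y. Marzouk. Sparse approximation of triangular transports, part I: the finite-dimensional case. *Constructive Approximation*, 55:919–986, 2022.
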